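# Which Thresholds Can an IBMDP Test?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Bounding Markov Decision Processes (IBMDPs) turn the learning of a Decision Tree (DT) into a reinforcement learning problem. Their agent cannot choose a threshold freely: it cuts the current range of a feature at one of $p$ evenly spaced points. We ask which thresholds and which states these relative cuts produce. When $p+1$ is prime, the number of observations with $d$ features and at most $M$ tests has exact order $(p+1)^M M^{sd-1}$, where $s$ is the number of primes up to $p+1$. The previous estimate was $(2pd)^M$. A positive proportion of the natural grid of thresholds can be tested, but this proportion tends to zero as $p$ grows. A typical threshold is nevertheless approximated within $\varepsilon$ by $\log_{p+1}(1/\varepsilon)+O(1)$ binary tests. This is optimal, and it fails for every odd $p\ge3$. Finally, when $p$ is part of the input, optimizing an IBMDP is NP-hard even for a classification task with one feature and six examples.

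## 1. Introduction

A small DT can be read and checked by its user. Greedy algorithms such as CART (Breiman et al., 1984) build DTs quickly, but need not find the best compromise between accuracy and number of tests. IBMDPs (Topin et al., 2021) put this compromise into a reward function. The agent sees only a lower and an upper bound on each feature. It either predicts, or takes an Information-Gathering Action (IGA) that tightens one bound.

Kohler et al. (2023) showed that, for classification, the feature bounds are the states of a fully observable MDP, so dynamic programming finds an optimal tree. They identify the number of these states as a main obstacle, and estimate it by $(2pd)^M$. They also observe that CART finds finer thresholds than their IBMDP with $p=1$. Choosing $p$ thus means trading states for precision.

To our knowledge, neither side of this trade has been determined for any $p\ge2$. The difficulty is that an IGA is relative to the current bounds. Different sequences of IGAs can produce the same bounds, and an early cut can make a threshold unreachable forever. Kohler et al. give a first sign that arithmetic matters: if $p+1$ is prime, the bounds determine the number of IGAs taken (their Proposition 4.1). Starting from this observation, we make the following contributions.

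**Sec. 3.** For $p+1$ prime, we determine the size of the observation space up to constant factors. For odd $p\ge3$, we show that its growth rate is strictly below $p+1$.

**Sec. 4.** For $p+1$ prime, we determine the order of the number of testable thresholds. We also determine, up to an additive constant, the depth needed to approximate a typical threshold.

**Sec. 5.** We show that relative cuts alone make optimal tree learning NP-hard, on datasets that are trivial for ordinary DTs.

**With $p+1$ prime, a binary test of an IBMDP is worth a full digit in base $p+1$, both in states and in precision. Finding the right sequence of tests is hard even in one dimension.**

## 2. Preliminaries

### 2.1 Iterative bounding MDPs

Write $q=p+1$ and $[p]=\{1,\dots,p\}$. The base task is the classification of a dataset in $[0,1]^d$. A hidden example $x$ is drawn uniformly from the dataset. The observation consists of one interval $[L_i,U_i]$ per feature, initially $[0,1]$.

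An IGA is a pair $(i,h)$ with $h\in[p]$. It tests whether
$$x_i\le L_i+\tfrac hq(U_i-L_i),$$
replaces $[L_i,U_i]$ by the corresponding part, and earns a fixed reward $\zeta$. A prediction earns $1$ if correct and $-1$ otherwise. After a prediction, a new example is drawn and the bounds are reset.

A deterministic policy $\pi$ that depends only on the observation is a possibly infinite DT, which we call an *IBMDP tree*. Its return with discount $\gamma$ is $J(\pi)$, and $\pi^*$ denotes an optimal such policy. The *depth* of a tree is the largest number of tests on a branch.

We write $\Omega$ for the set of observations that at most $M$ consecutive IGAs can produce, whether or not they contain a training example.

### 2.2 Bounds and thresholds

Consider one feature. Let $\mathcal I_k$ be the set of intervals produced by exactly $k$ IGAs, called *bounds of level $k$*. Let $\mathcal T_k$ be the set of thresholds that the $k$-th IGA can test. Let $\mathcal H_k$ be the set of products of $k$ elements of $[p]$, and let $r$ be the number of primes at most $p$.

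Each child of a bound keeps one of its endpoints and has its length multiplied by some $h/q$. All $2p$ such choices occur. Three facts follow.

- **(F1)** A bound of level $k$ has the form $[a/q^k,(a+H)/q^k]$, with an integer $0\le a<q^k$ and $H\in\mathcal H_k$. Counting prime exponents gives $|\mathcal H_k|\le(1+k\log_2p)^r$.
- **(F2)** Let $f_I$ be the increasing affine map from $[0,1]$ onto a bound $I$. The bounds and thresholds obtained from $I$ by $k$ more IGAs are the images of $\mathcal I_k$ and $\mathcal T_k$ under $f_I$. Both $\mathcal I_k$ and $\mathcal T_k$ are symmetric about $1/2$.
- **(F3)** If $q$ is prime, then $q\nmid H$, so the sets $\mathcal I_k$ are disjoint. This is the proposition of Kohler et al. For the same reason, every threshold $(qa+hH)/q^k\in\mathcal T_k$ has reduced denominator $q^k$.

We write $\mathbb Z[1/q]$ for the rationals of the form $m/q^k$ with $m$ an integer. All proofs are in Appendix A.

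## 3. The size of the observation space

### 3.1 The exact order of growth

The estimate $(2pd)^M$ counts sequences of IGAs and outcomes. The distinct observations are far fewer.

**Theorem 3.1.** *Let $q$ be prime, and let $s=r+1$ be the number of primes at most $q$. There is a constant $C$, depending only on $p$, such that for all $d,M\ge1$,*
$$C^{-\min(d,M)}\;\le\;\frac{|\Omega|}{q^M\binom{M+sd-1}{M}}\;\le\;C^{\min(d,M)}.$$
*In particular, $|\Omega|=\Theta(q^MM^{sd-1})$ for fixed $p$ and $d$.*

For example, with four features and $p=4$, the estimate $32^M$ becomes $\Theta(5^MM^{11})$.

The upper bound follows from (F1). The substance is the lower bound, which says that a constant fraction of the pairs $(a,H)$ allowed by (F1) really occur.

### 3.2 Building bounds backwards

Let $v(h)\in\mathbb Z^r$ be the vector of prime exponents of $h$, and let $\mu=\frac1p\sum_{h\in[p]}v(h)$. Given $\beta>0$, a *$k$-target* is a number
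$$G=\prod_{\ell\le p\text{ prime}}\ell^{\,t_\ell},\qquad t\in\mathbb Z^r,\quad\|t-k\mu\|\le\beta k,$$
where the norm is Euclidean. For large $k$ there are $\Theta(k^r)$ such targets.

**Lemma 3.2.** *Let $q\ge3$ be prime. There is $\beta>0$ such that, for every $\eta\in(0,1)$, there are an integer $n$ and numbers $\lambda\in(0,1]$ and $\lambda'>0$ with the following property. For every $k\ge1$ and every $k$-target $G$,*
$$\left[\frac{\lambda m}{q^k},\ \frac{\lambda m+\lambda'G}{q^k}\right]\in\mathcal I_{k+n}$$
*for at least $(1-\eta)q^k$ of the integers $0\le m<q^k$.*

The proof starts from the desired bound and constructs its ancestors. At each step, a residue modulo $q$ dictates the multiplier $h$, unless this residue is zero, in which case every $h$ is allowed. For random $m$, the residues are independent and uniform. The exponent vector of the length is then a random walk in which we control one step in $q$. This is enough to hold the walk near the target, and a bounded number of further steps corrects the remaining error.

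### 3.3 The role of primality

Primality cannot be dropped. Cutting at quarters ($p=3$) or tenths ($p=9$) reaches an exponentially small part of the grid $q^{-k}\mathbb Z$ in $k$ steps.

**Proposition 3.3.** *If $q\ge4$ is even, there is $\rho<q$ such that $|\mathcal I_k|=O(\rho^k)$ and $|\mathcal T_k|=O(\rho^k)$.*

## 4. Testable thresholds

### 4.1 Exact thresholds

Let $q$ be prime. By (F3), a fraction with reduced denominator $q^k$ is testable either by the $k$-th IGA on its feature or never. The second case occurs. For $p=4$, the numerators of $\mathcal T_2$ are the numbers $hh'$ and $25-hh'$ with $h,h'\le4$. Hence no tree of any depth tests $7/25$.

Let $\tau_k=|\mathcal T_k|/(pq^{k-1})$. This is the testable proportion of the fractions in $(0,1)$ with reduced denominator $q^k$.

**Theorem 4.1.** *Let $q$ be prime.*

*i) If $q\le3$, then $\tau_k=1$ for all $k$.*

*ii) If $q\ge5$, then $\inf_k\tau_k>0$ and $\limsup_k\tau_k<1$.*

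*iii) As $q\to\infty$, we have $\sup_{k\ge2}\tau_k=O((\ln q)^{-\delta})$, where $\delta=1-\frac{1+\ln\ln2}{\ln2}\approx0.086$.*

For large $p$, most of the grid is therefore lost by the second test. However, the losses at later levels do not drive the proportion to zero.

### 4.2 Approximate thresholds

In classification it is enough to cut somewhere between two examples. Let $D(\theta,\varepsilon)$ be the least $k$ such that $\mathcal T_k$ has a point within distance $\varepsilon$ of $\theta$.

**Theorem 4.2.** *Let $q$ be prime and $\eta>0$. There is $C=C(p,\eta)$ such that, for every $\varepsilon\in(0,1)$,*
$$\big|D(\theta,\varepsilon)-\log_q(1/\varepsilon)\big|\le C$$
*for all $\theta\in[0,1]$ outside a set of measure at most $\eta$.*

**Corollary 4.3.** *Let $q$ be prime. Draw $\theta,x_1,\dots,x_N$ independently and uniformly in $[0,1]$, and label each $x_i$ by whether it exceeds $\theta$. The least depth of an IBMDP tree with no training error differs from $\log_qN$ by a quantity that is bounded in probability as $N\to\infty$.*

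This is the depth that $q$-way splits would need, although every IGA is binary.

For large $p$, it cannot be achieved by shrinking the bounds around $\theta$. The bounds of level $k$ and length at most $\varepsilon$ have total length at most
$$\varepsilon^2\sum_{I\in\mathcal I_k}|I|^{-1}\le\varepsilon^2\big(2q(1+\ln p)\big)^k.$$
Enclosing a typical $\theta$ in so short a bound therefore takes at least about $2\log_q(1/\varepsilon)$ tests. An optimal branch instead keeps the bound wide and places one endpoint precisely.

For even $q\ge4$, Proposition 3.3 shows that the set $\{\theta:D(\theta,\varepsilon)\le k\}$ has measure $O(\varepsilon\rho^k)$. Theorem 4.2 then fails by a constant factor.

## 5. Learning decision trees with one feature

Say that a finite set $\Theta\subset(0,1)$ is *realizable* if one finite IBMDP tree tests all its elements. Equivalently, a step function that jumps exactly at $\Theta$ is computed by a finite IBMDP tree.

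Testable thresholds can obstruct each other. For prime $q\ge3$, either of $1/q$ and $p/q$ can be tested at the root, but no tree tests both (App. A.6).

**Theorem 5.1.** *Consider deciding whether $\Theta$ is realizable, where $q$ is prime and the elements of $\Theta$ are given by finite base-$q$ expansions.*

*i) For fixed $p$, this can be done in polynomial time.*

*ii) If $p$ is part of the input, in unary, the problem is NP-complete even when $|\Theta|=3$.*

The hardness carries over to the IBMDP objective. Let $\Delta(\pi)=J(\pi)-\zeta/(1-\gamma)$ be the gain of $\pi$ over a policy that never predicts.

**Theorem 5.2.** *Fix an integer $b\ge1$. Consider IBMDPs with one feature, two classes, six rational examples and $\zeta=4/5$, where $p\ge2$ and the integer $1/(1-\gamma)$ are given in unary. It is NP-hard to distinguish $\Delta(\pi^*)\le6/5$ from $\Delta(\pi^*)\ge p^b$. This remains true if the input includes a maximum depth.*

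Kohler et al. (2023, Theorem 5.2) bound the number of iterations of their algorithm independently of $|\Omega|$, but each iteration updates a table indexed by observations. Theorem 5.2 above shows that, unless P = NP, no compression of this table lets one compute the optimal return in polynomial time.

## 6. Related work

**Optimal decision trees.** Finding an optimal DT is NP-hard in general (Hyafil & Rivest, 1976). With free thresholds and a fixed number of features, a smallest consistent tree can be found in polynomial time (Kobourov et al., 2023). The hardness in Theorem 5.2 thus comes from the action space of the IBMDP. For $p=1$, IBMDP trees are the dyadic trees optimized by Blanchard et al. (2007), and our counting results are elementary. Kohler et al. (2025) replace relative cuts by candidate splits computed from the data.

**Affine semigroups.** The bounds of one feature correspond to the semigroup generated by the maps $x\mapsto hx/q$ and $x\mapsto1-h(1-x)/q$. Density questions for semigroups of integer affine maps go back to Erdős, Graham and Klarner (see Lagarias, 2016). The count in (F1) is the pigeonhole argument used to prove that such semigroups have relations (Kolpakov & Talambutsa, 2022, following Klarner and Rivest). For free semigroups whose reciprocal slopes sum to one, Shamazov & Talambutsa (2025) prove density bounds that lose a power of a logarithm. Kalmynin (2026) shows that the density can be zero in that setting.

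**Ideas used in the proofs.** The closest argument to Lemma 3.2 is Korsky's (2026) solution of Hofstadter's $ab-1$ problem. It already uses feedback control of prime exponents to produce many distinct affine maps with a common slope. Lemma 3.2 concerns a different, infinite family of semigroups. It reaches a full-dimensional set of slopes, and it fills all but an arbitrarily small part of an arithmetic progression. Theorems 3.1 and 4.2 need these two properties respectively. The independence of residues is analogous to Terras's (1976) observation on the Collatz map, and the drift estimate follows Hajek (1982). Theorem 4.1 iii) applies Ford's (2008) theorem on divisors in an interval.

## 7. Discussion

**Choosing $p$.** Take $p+1$ prime and $M=\log_q(1/\varepsilon)+O(1)$. For fixed $d$, Theorems 3.1 and 4.2 show that precision $\varepsilon$ on a typical threshold comes with an observation space of size $\Theta(\varepsilon^{-1}\log^{sd-1}(1/\varepsilon))$. Compared with $p=1$, the depth is divided by $\log_2q$ and the table grows only by a polylogarithmic factor. These statements are asymptotic. Our constants depend on $p$, are large, and have not been optimized.

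**Beyond primes and typical thresholds.** We have not determined the growth rate for composite $q$, nor whether it can equal $q$ for some odd composite $q$. We also do not know whether $\tau_k$ converges, or whether the upper bound of Theorem 4.2 holds for every $\theta$.

**Fixed $p$.** The hard instances use a growing $p$ and examples with polynomially many digits. Theorem 5.1 i) handles prescribed thresholds for fixed $p$. The complexity of maximizing $J$ with one feature and fixed $p\ge2$ remains open.

## 8. Conclusion

When $p+1$ is prime, IGAs produce as many bounds and thresholds as their denominators allow, up to a constant factor. This determines the size of the observation space and the depth needed to place a typical threshold. The same arithmetic makes thresholds interfere with one another, so that six examples on a line are enough to make the optimal tree hard to find.

## References

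- Baker, R., Harman, G., Pintz, J. The difference between consecutive primes, II. *Proc. London Math. Soc.* 83, 2001.
- Blanchard, G., Schäfer, C., Rozenholc, Y., Müller, K.-R. Optimal dyadic decision trees. *Machine Learning* 66, 2007.
- Breiman, L., Friedman, J., Olshen, R., Stone, C. *Classification and Regression Trees*. 1984.
- Ford, K. The distribution of integers with a divisor in a given interval. *Ann. of Math.* 168, 2008.
- Garey, M., Johnson, D. *Computers and Intractability*. 1979.
- Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.
- Hyafil, L., Rivest, R. Constructing optimal binary decision trees is NP-complete. *Inf. Process. Lett.* 5, 1976.
- Kalmynin, A. Klarner's sequences have density 0. arXiv:2611.22034, 2026.
- Kobourov, S., et al. The influence of dimensions on the complexity of computing decision trees. *AAAI*, 2023.
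- Kohler, H., Akrour, R., Preux, P. Limits of actor-critic algorithms for decision tree policies learning in IBMDPs. arXiv:2309.13365, 2023.
- Kohler, H., Akrour, R., Preux, P. Breiman meets Bellman: non-greedy decision trees with MDPs. *KDD*, 2025.
- Kolpakov, A., Talambutsa, A. On free semigroups of affine maps on the real line. *Proc. AMS* 150, 2022.
- Korsky, S. Positive lower density for Hofstadter's $ab-1$ problem. arXiv:2608.07910, 2026.
- Lagarias, J. Erdős, Klarner, and the $3x+1$ problem. *Amer. Math. Monthly* 123, 2016.
- Shamazov, K., Talambutsa, A. On orbit sets generated by semigroups of one-dimensional affine functions. arXiv:2507.06875, 2025.
- Terras, R. A stopping time problem on the positive integers. *Acta Arith.* 30, 1976.
- Topin, N., Milani, S., Fang, F., Veloso, M. Iterative bounding MDPs: learning interpretable policies via non-interpretable methods. *AAAI*, 2021.

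## A. Proofs

### A.1 Lemma 3.2: a nearly full progression of bounds

**Backward steps.** Describe a bound by a pair $(x,w)$, where the endpoints are $x$ and $x+w$ and $w$ may be negative. The root is $(0,1)$. The children of $(x,w)$ are
$$(x,\ hw/q)\quad\text{and}\quad(x+w,\ -hw/q),\qquad h\in[p].$$
These two moves send the ratio $z=x/(qw)$ to $qz/h$ and to $-(qz+1)/h$ respectively. The root has ratio $0$.

Let $\mathbb Z_{(q)}$ be the ring of rationals whose denominator is prime to $q$. Its elements have residues modulo every power of $q$. Define a *backward step* $z\mapsto z'$ on $\mathbb Z_{(q)}$ as follows.

- *Free step.* If $z\equiv0\pmod q$, choose any $h\in[p]$ and set $z'=hz/q$.
- *Forced step.* Otherwise, take the unique $h\in[p]$ with $hz\equiv-1\pmod q$ and set $z'=-(hz+1)/q$.

In both cases $z'\in\mathbb Z_{(q)}$, and one of the two moves with multiplier $h$ sends $z'$ to $z$.

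Suppose that $j$ backward steps with multipliers $h_1,\dots,h_j$ lead from $z_0\ge0$ to $0$. Playing the corresponding moves in reverse order from the root gives a bound $(x,w)$ with ratio $z_0$. Here $w>0$. If $z_0>0$ this follows from $x\ge0$, and if $z_0=0$ all the steps are free. Therefore
$$[qz_0w,\ qz_0w+w]\in\mathcal I_j,\qquad w=h_1\cdots h_j/q^j.\tag{1}$$
Since $|z'|\le(h|z|+1)/q$ and $h+1\le q$, every backward step also satisfies
$$|z'|-1\le\tfrac hq\,(|z|-1).\tag{2}$$

**Independent residues.** Let $z_0$ be random and uniform modulo $q^k$. Take $k$ backward steps $z_0,\dots,z_k$, choosing each free multiplier as a function of the residues modulo $q$ seen so far. We claim that, given the residues of $z_0,\dots,z_{i-1}$, the number $z_i$ is uniform modulo $q^{k-i}$.

Assume this for some $i<k$, and write $z_i=c+qy$ with $c\in\{0,\dots,p\}$. Then $c$ is uniform. Given $c$, the multiplier $h$ is determined and $y$ is uniform modulo $q^{k-i-1}$. The next value is $hy$ or $-hy-(hc+1)/q$. As $h$ is prime to $q$, the claim follows for $i+1$.

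Consequently, given the past, each of the $k$ steps is free with probability $1/q$. Otherwise its multiplier is uniform on $[p]$.

**Steering.** For a unit vector $e$, the numbers $\langle e,\mu-v(h)\rangle$ with $h\in[p]$ have mean zero. They are not all zero, because the vectors $v(h)$ include $0$ and all coordinate vectors. By compactness,
$$\beta=\frac1{2q}\min_{\|e\|=1}\max_{h\in[p]}\langle e,\mu-v(h)\rangle>0.$$

Fix a $k$-target $G$ with exponent vector $t$. Put $Z_i=v(h_i)-t/k$ and $S_i=Z_1+\dots+Z_i$, with $S_0=0$. Then $\|Z_i\|\le b$, where $b=\beta+\max_h\|v(h)-\mu\|$.

If step $i$ is free, choose the least $h^*$ minimizing $\langle S_{i-1},v(h^*)\rangle$. Given the past, $Z_i$ has mean $(v(h^*)-\mu)/q+(\mu-t/k)$. Hence
$$\mathbb E\big[\langle S_{i-1},Z_i\rangle\mid\text{past}\big]\le(-2\beta+\beta)\|S_{i-1}\|=-\beta\|S_{i-1}\|.$$

For $S\ne0$, the inequality $\sqrt{1+y}\le1+y/2$ gives
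$$\|S+Z\|-\|S\|\le\frac{\langle S,Z\rangle}{\|S\|}+\frac{\|Z\|^2}{2\|S\|}.$$
So when $\|S_{i-1}\|\ge b^2/\beta$, the increment of the norm has conditional mean at most $-\beta/2$. Its absolute value is always at most $b$.

Take $\sigma=\beta/(4b^2)$, so that $\sigma b\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and treating the case $\|S_{i-1}\|<b^2/\beta$ separately, we get
$$\mathbb E\,e^{\sigma\|S_i\|}\le\Big(1-\frac{\sigma\beta}4\Big)\mathbb E\,e^{\sigma\|S_{i-1}\|}+e^{\sigma(b^2/\beta+b)}.$$
Thus $\mathbb E\,e^{\sigma\|S_k\|}$ is bounded by a constant depending only on $p$. By Markov's inequality, there is a positive integer $R=R(p,\eta)$ such that
$$\Pr(\|S_k\|\le R)\ge1-\eta.\tag{3}$$

**Reaching the root.** Let $A$ be the product of $\ell^R$ over the primes $\ell\le p$. Take $z_0=Am/G$, with $m$ uniform on $\{0,\dots,q^k-1\}$. Since $A/G$ is invertible in $\mathbb Z_{(q)}$, the number $z_0$ is uniform modulo $q^k$, and (3) applies.

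Fix any $m$ for which $\|S_k\|\le R$, and let $H=h_1\cdots h_k$. The exponent vector of $H/G$ is $S_k$, so $u=AH/G$ is an integer dividing $A^2$.

By induction on the steps, $q^kz_k$ equals $\pm Hz_0$ plus an integer. Since $Hz_0=um$ is an integer and $z_k\in\mathbb Z_{(q)}$, the number $z_k$ is an integer. Iterating (2) gives $|z_k|-1\le um/q^k<A^2$, so $|z_k|\le A^2$.

Backward steps send integers to integers. By (2), they strictly decrease $|z|$ when $|z|\ge2$. They also send $1\mapsto-1\mapsto0\mapsto0$. Hence, after $n_1=A^2+1$ more steps with arbitrary free choices, we are at $0$. The product $u'$ of these $n_1$ multipliers divides $(p!)^{n_1}$.

**Correcting the length.** Let $\Lambda=A^2(p!)^{n_1}$ and $n_2=\lceil\log_2\Lambda\rceil$. The integer $\Lambda/(uu')$ is a product of at most $n_2$ primes, each at most $p$. All steps at $0$ are free, so we can take exactly $n_2$ further steps whose multipliers have this product, padding with $h=1$.

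Put $n=n_1+n_2$. The product of all $k+n$ multipliers is $H\Lambda/u=G\Lambda/A$. In (1) we therefore have
$$w=\frac{G\Lambda}{Aq^{k+n}},\qquad qz_0w=\frac{\Lambda m}{q^{k+n-1}}.$$
This is the required interval, with $\lambda=\Lambda q^{1-n}\le1$ and $\lambda'=\lambda/(qA)$. The numbers $n,\lambda,\lambda'$ depend only on $p$ and $\eta$. $\square$

### A.2 Theorem 3.1: counting observations

We first show that, for some $C_1=C_1(p)\ge1$ and all $k\ge1$,
$$C_1^{-1}\,q^k\binom{k+r}{k}\le|\mathcal I_k|\le C_1\,q^k\binom{k+r}{k}.\tag{4}$$
For $q=2$ we have $r=0$ and $|\mathcal I_k|=2^k$. For $q\ge3$, the upper bound is (F1). For the lower bound, apply Lemma 3.2 with $\eta=1/2$. Distinct pairs $(m,G)$ give distinct intervals, and there are $\Theta(k^r)$ targets for large $k$. Enlarging $C_1$ covers the remaining values of $k$.

IGAs on different features do not interact. By (F3),
$$|\Omega|=\sum_{j=0}^M\ \sum_{k_1+\dots+k_d=j}\ \prod_{i=1}^d|\mathcal I_{k_i}|.$$
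We have $|\mathcal I_0|=1$, and at most $\min(d,M)$ of the $k_i$ are nonzero. By (4), $|\Omega|$ is within a factor $C_1^{\min(d,M)}$ of
$$\sum_{j=0}^Mq^j\sum_{k_1+\dots+k_d=j}\prod_i\binom{k_i+r}{k_i}=\sum_{j=0}^Mq^j\binom{j+sd-1}{j}.$$
The equality compares coefficients of $y^j$ in $((1-y)^{-s})^d$. Each term of the last sum is at least twice the previous one, so the sum lies between its last term and twice that term. Take $C=2C_1$. $\square$

### A.3 Proposition 3.3: even $q$

Call a move to a child a *unit move* if its multiplier $h$ is prime to $q$. We split the sequences of $k$ moves according to whether at most $\alpha k$ of them are non-unit, for a small $\alpha>0$.

**Few non-unit moves.** Since $q$ is even, there are at most $q$ unit moves from a bound. The moves to the left child with $h=1$ and with $h=p$ are distinct unit moves, and they commute. So two unit moves lead to at most $q^2-1$ bounds, and $j$ unit moves lead to at most $q\sigma^j$ bounds, where $\sigma=\sqrt{q^2-1}$.

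Sequences with exactly $i$ non-unit moves thus produce at most $\binom ki(2q)^iq^{i+1}\sigma^k$ bounds. The sum over $i\le\alpha k$ is at most
$$q\,\big(\sigma\,(2eq^2/\alpha)^\alpha\big)^k.$$
Fix $\alpha$ small enough that the base of this power is less than $q$.

**Many non-unit moves.** In this case $\Gamma=\prod_j\gcd(h_j,q)$ is at least $2^{\alpha k}$. It divides $q^k$ and belongs to $\mathcal H_k$.

The final left endpoint $a/q^k$ is an integer combination of the successive lengths $h_1\cdots h_j/q^j$, for $0\le j\le k$. Each number $h_1\cdots h_jq^{k-j}$ is a multiple of $\Gamma$, so $\Gamma\mid a$. Choosing $\Gamma$, then $H$, then $a$ gives at most $|\mathcal H_k|^2q^k2^{-\alpha k}$ bounds.

Both counts are $O(\rho^k)$ for some $\rho\in(1,q)$. Finally, $|\mathcal T_k|\le p\,|\mathcal I_{k-1}|$. $\square$

### A.4 Theorem 4.1: proportion of testable thresholds

Apply (F2) to the children of the root. For $k\ge2$,
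$$\frac m{q^k}\in\mathcal T_k\iff m\text{ or }q^k-m\text{ equals }hm'\text{ with }h\in[p]\text{ and }\frac{m'}{q^{k-1}}\in\mathcal T_{k-1}.\tag{5}$$

**i)** The case $q=2$ is bisection. For $q=3$ we use induction on $k$, the case $k=1$ being clear. Let $0<m<3^k$ with $3\nmid m$. If $m$ or $3^k-m$ is below $3^{k-1}$, use $h=1$ in (5). Otherwise both are below $2\cdot3^{k-1}$. One of them is even, and we use $h=2$.

**ii)** For large $k$, Lemma 3.2 gives at least $q^k/2$ bounds of level $k+n$ with a common length. Each has an endpoint in $\mathcal T_{k+n}$, and a point is an endpoint of at most two of them. So $|\mathcal T_{k+n}|\ge q^k/4$. As every $\tau_k$ is positive, $\inf_k\tau_k>0$.

For the upper bound, consider the integers $m\in(2q^{k-1},\,pq^{k-1})$ such that

- $m\equiv2\pmod4$ and $m\equiv1\pmod q$;
- $m\not\equiv0$ and $m\not\equiv q^k$ modulo each odd prime $\ell\le p$.

By the Chinese remainder theorem, the congruence conditions hold on at least one residue class to a modulus independent of $k$. Since $p\ge4$, these integers number at least a constant times $q^k$ for large $k$.

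The only elements of $[p]$ dividing $m$ are $1$ and $2$, and $m/2>q^{k-1}$. The only one dividing $q^k-m$ is $1$, and $q^k-m>q^{k-1}$. By (5), $m/q^k\notin\mathcal T_k$.

**iii)** Ford (2008) proves that, for $3\le y\le\sqrt x$, the number of positive integers up to $x$ with a divisor in $(y,2y]$ has order $x(\ln y)^{-\delta}(\ln\ln y)^{-3/2}$, with absolute constants.

By (5), $|\mathcal T_k|$ is at most twice the number of distinct products $hm'$ with $h<q$ and $m'<q^{k-1}$. At most $q^{k-1/2}$ of them have $h\le\sqrt q$.

For the others, $h\in(y,2y]$ for some $y=q/2^{i+1}>\sqrt q/2$ with $i\ge0$, and the product is at most $x=q^k/2^i$. For $k\ge2$ and $q\ge36$ we have $3\le y\le\sqrt x$. Summing Ford's bound over $i$ gives $O(q^k(\ln q)^{-\delta})$. $\square$

### A.5 Theorem 4.2 and Corollary 4.3: depth of approximation

**Lower bound.** The first $j$ IGAs test only multiples of $q^{-j}$ in $(0,1)$. So $\{\theta:D(\theta,\varepsilon)\le j\}$ has measure at most $2\varepsilon q^j$. The set where $D(\theta,\varepsilon)<\log_q(1/\varepsilon)-C$ therefore has measure at most $2q^{-C}$, which is below $\eta/2$ for large $C$.

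**Upper bound near zero.** Bisection settles $q=2$, so let $q\ge3$. Apply Lemma 3.2 with $\eta'=\eta/(4q+2)$, assuming $\eta<1$. Choose $k_0$ such that, for all $k\ge k_0$, a $k$-target exists and $q^{-k}\le\eta'$.

For such $k$, divide $[0,\lambda)$ into $q^k$ equal cells. A nonzero left endpoint of a bound of level $k+n$ is a threshold testable within $k+n$ IGAs. So all but at most $\eta'q^k+1$ cells start at such a threshold. The exceptional cells have total length at most $2\eta'\lambda$.

Choose $j\ge1$ with $q^{-j}<\lambda\le q^{1-j}$, and let $I_0=[0,q^{-j}]$. All but a fraction $2q\eta'$ of $I_0$ lies within $q^{-k}$ of a threshold testable within $k+n$ IGAs.

**Covering $[0,1]$.** Taking the IGA $h=1$ for $j$ steps along the left branch splits $[0,1]$ into $I_0$ and $j$ other bounds of level at most $j$. Repeat this inside each of the other bounds, for $i$ rounds in all, where $(1-q^{-j})^i\le\eta'$.

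This produces copies $f_I(I_0)$ with disjoint interiors and total length at least $1-\eta'$, where each $I$ has level at most $ij$. The maps $f_I$ do not increase distances. By (F2),
$$D(\theta,q^{-k})\le k+n+ij$$
outside a set of measure $(2q+1)\eta'=\eta/2$. The numbers $k_0,n,i,j$ depend only on $p$ and $\eta$. Taking $k=\max(k_0,\lceil\log_q(1/\varepsilon)\rceil)$ proves the theorem.

**The corollary.** Given $\eta$, there are constants $0<c_1<c_2$ such that, for large $N$ and with probability at least $1-\eta$, each side of $\theta$ has a nearest example at a distance in $(c_1/N,\,c_2/N)$.

A tree with no error must separate these two examples, so its depth is at least $D(\theta,c_2/N)$. Conversely, a branch that ends by testing a threshold between them defines a tree whose leaves are all pure. So depth $D(\theta,c_1/N)$ suffices. Apply the theorem to both quantities. $\square$

### A.6 Theorem 5.1: realizable sets

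**A divisibility condition.** Suppose a tree tests a threshold $t$, and one of its nodes has a bound $I\ni t$. Then
$$\frac{t-e}{|I|}\in\mathbb Z[1/q]\quad\text{for each endpoint }e\text{ of }I.\tag{6}$$
This is clear if $t$ is an endpoint. Otherwise $t$ is tested at or below that node, since no other node cuts the interior of $I$, and (F2) gives (6).

For instance, suppose a tree tests both $1/q$ and $p/q$, and its root cuts at $h/q$. Then (6) gives $h\mid1$ in the left child and $(q-h)\mid1$ in the right child. Hence $q=2$.

**Membership in NP, and part i).** Suppose the elements of $\Theta$ have at most $k$ digits. Call a bound *active* if its interior meets $\Theta$. A realizing tree can be pruned at its inactive nodes. By (F3), its active nodes have level below $k$. There are at most $k|\Theta|$ of them, so the problem is in NP.

Now consider the following recursion, started at the root and run with memoization.

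- Accept an inactive bound.
- Reject an active bound that has level $k$, or that violates (6) for some $t\in\Theta$ inside it.
- Accept any other bound if and only if, for some $h$, both children are accepted.

By (6), the root is accepted exactly when $\Theta$ is realizable.

If the recursion expands a bound $[a/q^j,(a+H)/q^j]$, then $(q^jt-a)/H\in\mathbb Z[1/q]\cap(0,1)$ for some $t\in\Theta$. For given $t,j,H$, two such integers $a$ differ by less than $H$. They also differ by a multiple of $H$, because $q\nmid H$. So they are equal. At most $k|\Theta|(1+k\log_2p)^r$ bounds are therefore expanded, which is polynomial for fixed $p$.

**Encoding 3-Partition.** An instance of 3-Partition consists of integers $B$ and $s_1,\dots,s_{3n}\in(B/4,B/2)$ with $\sum_is_i=nB$. It is positive if the items can be divided into $n$ groups of sum $B$, or equivalently of sum at most $B$. This problem is NP-complete even with $B$ in unary (Garey & Johnson, 1979).

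We use the theorem of Baker et al. (2001) that $[y-y^{0.525},y]$ contains a prime for all sufficiently large $y$.

Let $X=\max(X_0,(5nB)^{10})$, where $X_0$ is a sufficiently large absolute integer constant, and let $\xi=X^{-1/10}$. Let $\ell_i$ be the largest prime at most $X^{s_i/B}$. Let $q$ be the least prime above $X$, and $p=q-1$. These numbers have polynomial magnitude and can be found in polynomial time. Since $X^{s_i/B}\ge X^{1/4}$ and $0.475/4>1/10$,
$$e^{-\xi}X^{s_i/B}\le\ell_i\le X^{s_i/B},\qquad X\le p<q\le e^\xi X.$$

Let $W$ be a set of items, let $P_W=\prod_{i\in W}\ell_i$, and let $1\le j\le n$. If $\sum_{i\in W}s_i\le jB$, then $P_W\le p^j$. Otherwise, since $1/B\ge(4n+1)\xi$,
$$P_W\ge X^{j+1/B}e^{-3n\xi}>X^je^{(n+1)\xi}\ge q^{j+1}/p.$$

Let $P=\prod_i\ell_i$. Then $P\le p^n$, and every divisor of $P$ is some $P_W$. The two cases above give:

- **(a)** the instance is positive if and only if $P\in\mathcal H_n$;
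- **(b)** no divisor of $P$ lies in $[q^j,\ q^{j+1}/p)$ for any $1\le j\le n$.

Define
$$\theta=\frac{pP}{q^{n+1}},\qquad\kappa=q^{-n},\qquad\Theta=\{\kappa\theta,\ \theta,\ (1+\kappa)\theta\}.$$
These are three distinct multiples of $q^{-(2n+1)}$. They lie in $(0,1)$, because $(1+\kappa)\theta\le(1+1/q)(1-1/q)$. We show that $\Theta$ is realizable if and only if $P\in\mathcal H_n$.

**From a factorization to a tree.** Let $P=h_1\cdots h_n$ with all $h_i\in[p]$. Taking these IGAs along the left branch gives the bound $[0,P/q^n]$, where the IGA $h=p$ tests $\theta$.

In the left child $[0,\theta]$, taking $h=1$ for $n$ steps along the left branch tests $\kappa\theta$. The right child has left endpoint $\theta$ and length $\theta/p$. There, taking $h=1$ for $n-1$ steps along the left branch and then $h=p$ tests $(1+\kappa)\theta$. The tree has depth $2n+1$.

**From a tree to a factorization.** In a realizing tree, follow the left branch to the last node whose bound $[0,U]$ has all of $\Theta$ in its interior. Write $U=H/q^j$ with $H\in\mathcal H_j$. This node is not a leaf, and its cut $c=hU/q$ satisfies $c\le(1+\kappa)\theta$.

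We have $\kappa\theta<U/q\le c$. Applying (6) to $\kappa\theta$ in the left child gives $hH\mid pP$. Put $P'=pP/(hH)$, so that
$$\theta/c=P'/q^{\,n-j}.$$
This is an integer multiple of $\kappa$. If $\theta<c$, then $\theta/c\le1-\kappa$ and so $(1+\kappa)\theta<c$, a contradiction. Hence $c\le\theta$.

The right child $[c,U]$ thus contains both $\theta$ and $(1+\kappa)\theta$. By (6), the numbers $(U-\theta)/(U-c)$ and $\kappa\theta/(U-c)$ lie in $\mathbb Z[1/q]$. Adding $q^n$ times the second to the first gives
$$\frac U{U-c}=\frac q{q-h}\in\mathbb Z[1/q].$$
As $q$ is prime, this forces $h=p$.

So $P'=P/H$ divides $P$, and the inequalities $c\le\theta<U$ become
$$q^{\,n-j}\le P'<q^{\,n-j+1}/p.$$
The case $j>n$ would give $P'<1$, and the case $j<n$ contradicts (b). Therefore $j=n$ and $P'<q/p\le2$. This gives $P'=1$ and $P=H\in\mathcal H_n$. With (a), part ii) follows. $\square$

### A.7 Theorem 5.2: hardness with six examples

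**The gain of a policy.** For a random example, let $\nu$ be the number of IGAs that $\pi$ takes, and let $Y\in\{-1,1\}$ be the reward of its prediction. Terms containing $\gamma^\nu$ are zero if $\nu=\infty$. The process restarts after a prediction, so
$$J(\pi)=\mathbb E\Big[\zeta\,\frac{1-\gamma^\nu}{1-\gamma}+\gamma^\nu Y+\gamma^{\nu+1}J(\pi)\Big].$$
Rearranging gives
$$\Delta(\pi)=\frac{\mathbb E[\gamma^\nu(Y-\zeta)]}{\mathbb E[1-\gamma^{\nu+1}]}.\tag{7}$$

**The instance.** Take $p$, $n$ and $\Theta=\{t_1<t_2<t_3\}$ from App. A.6. Let
$$K=10(2n+2)p^b,\qquad\gamma=1-1/K,\qquad\omega=q^{-K}.$$
The examples are $t_1,\ t_1+\omega,\ t_2,\ t_2+\omega,\ t_3,\ t_3+\omega$, with labels $+,-,-,+,+,-$. They lie in $[0,1]$ in this order, and the instance has polynomial size.

**Positive instances.** The tree of App. A.6 can be labeled to classify all six examples correctly, with $\nu\le2n+1$. We have $\gamma^{2n+1}\ge9/10$ and $1-\gamma^{2n+2}\le(2n+2)/K$. By (7),
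$$\Delta(\pi^*)\ge\frac15\cdot\frac9{10}\cdot\frac K{2n+2}\ge p^b.$$

**Negative instances.** Let $\pi$ be any policy. Since $\Theta$ is not realizable, some $t\in\Theta$ is not tested within the first $K$ IGAs on any branch. These IGAs test only multiples of $\omega$, and $t$ is the only such threshold that separates $t$ from $t+\omega$. So these two examples either reach the same leaf or both undergo at least $K$ IGAs. As $\gamma^K<1/2$, one of two cases holds.

- They reach the same leaf, with $\gamma^\nu\ge1/2$. Their rewards are then $1$ and $-1$, and the numerator of (7) is at most $\frac16\big(4\cdot\frac15-\frac12\cdot\frac85\big)=0$.
- Both have $\gamma^\nu<1/2$. The denominator of (7) is then at least $1/6$, and the numerator is at most $1/5$.

In both cases $\Delta(\pi)\le6/5$.

Imposing a maximum depth $M\ge2n+1$ keeps the tree used for positive instances and only removes policies, so both bounds still hold. $\square$
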